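# A Short Proof of the Small-size Core-set Bound for Diversity Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the small-size randomized composable core-sets of Epasto, Mirrokni and Zadimoghaddam for choosing $k$ diverse points on $m$ machines. We give a short proof of their core-set guarantee $f(k/m)$ for all $k$ and $m$, and reduce its error term from $O(m^{-1/3}+1/k)$ to $1/m+1/k$. Their algorithm is undefined when a machine receives too few points, and we fix a convention for that case.

The same proof gives their guarantee for the algorithm Distributed Diameter when $k/m\le2$ or $k/m$ is an even integer. It does so for every $k/m$ if the coordinator re-pairs the points it receives. A second argument covers the unmodified algorithm for $k/m\ge120$, provided that all machines are likely to receive enough points. For the remaining ratios we obtain an explicit bound that is sometimes below the announced one.

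## 1 INTRODUCTION

A common way to summarize a large dataset is to select $k$ points whose pairwise distances have the largest possible sum. When the data is spread over many machines, each machine can send a small summary, called a *composable core-set* [6], to a coordinator that makes the final choice. Partitioning the data at random improves the guarantees of this approach [7]. Abbasi Zadeh et al. [8] obtained a factor of $8/25$ in this way, using at least $k$ points from each machine. Epasto, Mirrokni and Zadimoghaddam [3] announced factors between $1/4$ and $1/2$ using only about $k/m$ points from each of $m$ machines. Their theorem is the subject of this note.

### 1.1 Preliminaries

Let $N$ be a set of $n$ points with a metric $dist$. For $S\subseteq N$, let $Div(S)$ be the sum of the distances over unordered pairs in $S$. A *$j$-matching* is a set $M$ of $j$ disjoint pairs. Its *weight* $w(M)$ is the sum of their distances.

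**Diversity Maximization.** Fix $2\le k\le n$; the case $k=1$ is trivial. Write $\mathrm{OPT}(U)$ for the largest diversity of at most $k$ points of $U$. Fix an optimal set $O\subseteq N$ with exactly $k$ points, and let $D=Div(O)/\binom k2$ be its average distance.

**Randomized Composable Core-sets [7].** Every point is sent to one of $m$ machines, independently and uniformly. Machine $\ell$ receives the set $T_\ell$ and returns a subset of it. The coordinator collects the returned points in a set $U$.

**Definition 1.** *The machines compute an $\alpha$-approximate randomized composable core-set if $\mathbb E[\mathrm{OPT}(U)]\ge\alpha\,Div(O)$. A distributed algorithm has approximation factor $\alpha$ if its output $S$ satisfies $\mathbb E[Div(S)]\ge\alpha\,Div(O)$.*

**Poisson Approximation.** Throughout, $d=k/m$, $r=\lceil d/2\rceil$, $q=\lfloor k/2\rfloor$, and $X$ is a Poisson variable with mean $d$. We use the following bound on total variation distance, due to Barbour and Hall [1]:
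$$d_{TV}\big(\mathrm{Bin}(k,1/m),\,X\big)\le 1/m. \tag{1}$$

### 1.2 Our Contributions

Theorem 2 of [3] asserts the factor $f(d)-O(m^{-1/3}+1/k)$, with $f$ defined below, both for the core-set and for the output of Distributed Diameter.

We prove the first assertion for every $d$, with a smaller error term. The proof follows a single matching, and gives each of its pairs a coefficient equal to half its number of optimal endpoints. These coefficients sum to at most $k/2$ in every outcome, so no concentration argument is needed. Both formulas for $f$ come from one expectation.

We prove the second assertion only in part. The same proof gives it when $d\le2$ or $d$ is an even integer. Section 3 gives it for $d\ge120$ if all machines are likely to receive at least $2r$ points. **For the other values $2<d<120$, we do not prove the second assertion in general.** Section 3 gives an explicit bound for that range, and shows that the total weight of the selected pairs can be too small to certify $f(d)$.

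The announcement [3] contains no proof, and its extended version was not available to us. The form of $f$ suggests that the original analysis also counts optimal points on each machine, and we claim no novelty for that idea. The use of heavy matchings for this problem, including the argument of Lemma 3, goes back to Hassin, Rubinstein and Tamir [5]. Lemma 4 is a classical alternating-path fact; matchings with nested vertex sets were used for metric clustering in [4].

## 2 ALGORITHMS

We analyze the following two algorithms from [3].

**Algorithm 1** Diameter

```
Return a heaviest r-matching of the points on the machine.
```

**Algorithm 2** Distributed Diameter

```
1. Partition N at random and run Diameter on every machine.
2. Output the endpoints of the q heaviest returned pairs.
```

Call a machine *short* if it has fewer than $2r$ points. The algorithms are undefined when some machine is short, and the choice of convention matters. For example, take $n=k=m$ and all distances equal. Discarding unpaired points gives a factor tending to $(2-4/e)^2<0.28$, whereas $f(1)>0.35$.

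**Convention.** A short machine returns all its points, paired up except possibly for one single point. The coordinator pairs the singles in order of machine index. If it holds fewer than $2q$ points, it adds arbitrary input points to $U$ to complete $q$ pairs. All these pairs count as returned pairs.

The convention has no effect when no machine is short.

**Theorem 2.** *For $d\le2$ let $f(d)=\frac{1-e^{-d}}d-\frac{3e^{-d}}4$, and for $d>2$ let*
$$f(d)=\frac12-\frac{e^{-d}}2\sum_{j\ge2r}\frac{j+1-2r}{j+1}\cdot\frac{d^j}{j!}-\frac{e^{-d}}4\sum_{i=0}^{r-1}\frac1{2i+1}\cdot\frac{d^{2i}}{(2i)!}.$$
*Put $\alpha=f(d)-\frac1m-\frac1k$. Under the convention above, the following hold for all $2\le k\le n$ and $1\le m\le n$.*

*(a) Diameter is an $\alpha$-approximate randomized composable core-set. Indeed, outputting the endpoints of a heaviest $q$-matching of $U$ has approximation factor $\alpha$.*

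*(b) If $d\le2$ or $d$ is an even integer, Distributed Diameter has approximation factor $\alpha$.*

We need two facts about matchings.

**Lemma 3.** *If $S$ is the set of endpoints of a $q$-matching $M$, then $Div(S)\ge q\,w(M)$.*

*Proof.* For any point $Q$, applying the triangle inequality to each pair of $M$ gives $\sum_{P\in S}dist(Q,P)\ge w(M)$. Summing over the $2q$ points $Q\in S$ counts each distance twice. ∎

**Lemma 4.** *Let $M$ be a heaviest $r$-matching of $T$, and let $j\le r$. Some heaviest $j$-matching of $T$ uses only endpoints of $M$.*

*Proof.* Choose a heaviest $j$-matching $M'$ sharing as many pairs with $M$ as possible. Suppose it covers a point that $M$ does not. That point is an end of a path component $C$ of $M\triangle M'$. Either $C$ has equally many pairs from both matchings, or it has one extra pair from $M'$. In the second case, since $j\le r$, another component has one extra pair from $M$, and we add it to $C$.

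Now $M\triangle C$ and $M'\triangle C$ are matchings of sizes $r$ and $j$, with total weight $w(M)+w(M')$. The first is no heavier than $M$, so the second is at least as heavy as $M'$. It also shares more pairs with $M$, a contradiction. ∎

*Proof of Theorem 2.* Condition on the *layout*, which consists of the machine of each point outside $O$ and the numbers $t_\ell=|O\cap T_\ell|$. Give machine $\ell$ exactly $t_\ell$ *marked* positions, and fill the $k$ marked positions with the points of $O$ in uniformly random order. This produces the correct conditional distribution.

Two marked positions are at expected distance $D$. By the triangle inequality and symmetry, a marked position is at expected distance at least $D/2$ from any fixed point.

**A comparison matching.** On each machine, list the marked positions first and then the other points in a fixed order. Pair the first entry with the second, the third with the fourth, and so on, until there are $r$ pairs or the list runs out. A short machine of odd size has one entry left. Pair these entries in order of machine index, leaving at most one unpaired. Call the resulting matching $F$.

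For $e\in F$, let $x_e$ be half the number of marks in $e$. The expectation of $x_ew(e)$ is $D$ if $e$ has two marks, and at least $D/4$ if it has one. Share this amount equally among the marks of $e$. A machine with $t$ marks then receives at least $D\,h(t)$, where
$$h(t)=\begin{cases}t/2 & t<2r,\ t\text{ even},\\ t/2-1/4 & t<2r,\ t\text{ odd},\\ r & t\ge2r.\end{cases}$$
The only exception is the one unpaired entry from a short machine, which costs at most $D/4$. Hence
$$\mathbb E\Big[\sum_{e\in F}x_ew(e)\ \Big|\ \text{layout}\Big]\ge D\Big(\sum_\ell h(t_\ell)-\frac14\Big). \tag{2}$$

Let $F'$ consist of the $q$ heaviest pairs of $F$, or all of them if there are fewer. Since $\sum_e x_e\le k/2$, the numbers $(2q/k)x_e$ lie in $[0,1]$ and sum to at most $q$. Therefore
$$w(F')\ge\frac{2q}k\sum_{e\in F}x_ew(e). \tag{3}$$

**Moving into the core-set.** On a machine that is not short, $F'$ has at most $r$ pairs. Lemma 4 replaces them by equally many disjoint pairs of that machine's returned points, without losing weight. All other pairs of $F'$ already lie in $U$. As $|U|\ge2q$, a heaviest $q$-matching of $U$ weighs at least $w(F')$. Let $S$ be its set of endpoints. Combining Lemma 3, (2), (3) and $2q^2D\ge(1-1/k)Div(O)$ gives
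$$\mathbb E[Div(S)\mid\text{layout}]\ge\Big(1-\frac1k\Big)\Big(\frac1k\sum_\ell h(t_\ell)-\frac1{4k}\Big)Div(O). \tag{4}$$

**Averaging over layouts.** Put $c(j)=h(j+1)/(j+1)\in[0,\frac12]$. Each point of $O$ shares its machine with $B\sim\mathrm{Bin}(k-1,1/m)$ other points of $O$. Dividing $h(t_\ell)$ equally among the optimal points of machine $\ell$ shows that
$$\mathbb E\Big[\frac1k\sum_\ell h(t_\ell)\Big]=\mathbb E\,c(B).$$
One more trial changes $B$ with probability $1/m$, so (1) gives $d_{TV}(B,X)\le2/m$. Thus $\mathbb E\,c(B)\ge\mathbb E\,c(X)-1/m$.

The difference $\frac12-c(j)$ equals $\frac{j+1-2r}{2(j+1)}$ for $j\ge2r$, equals $\frac1{4(j+1)}$ for even $j<2r$, and is zero otherwise. So $\mathbb E\,c(X)=f(d)$ for $d>2$. For $d\le2$ we have $c(0)=\frac14$ and $c(j)=\frac1{j+1}$ for $j\ge1$, which again gives $\mathbb E\,c(X)=f(d)$. Averaging (4) proves (a).

For (b), suppose first that $d\le2$, so $r=1$. After the replacement above, every pair of $F'$ is itself a returned pair. The $q$ heaviest returned pairs therefore weigh at least $w(F')$, and (4) holds for the output of Distributed Diameter. If instead $d=2r$, then $|U|=2q$, and the output is $U=S$. ∎

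**Remark.** Let $\delta$ be the probability that some machine is short. This event is determined by the layout, and the right side of (4) is at most $Div(O)/2$. So under any other convention, Theorem 2 holds with $\alpha-\delta/2$ in place of $\alpha$. If $n\ge2k+4m$, the Chernoff bound gives $\delta\le me^{-n/(8m)}$.

## 3 DISTRIBUTED DIAMETER FOR $d>2$

Lemma 4 may re-pair a machine's points, which Distributed Diameter does not do. The following example shows that the difference matters.

Take $k=2m+2$, so $r=2$. Let the points of $O$ be at mutual distance $1$. Add very many points at mutual distance $\eta$ and at distance $\frac12+\eta$ from every point of $O$. A machine with exactly two optimal points separates them, since $2(\frac12+\eta)>1+\eta$.

As $m\to\infty$, the expected number of returned pairs of weight $1$ is asymptotic to $(\Pr[X=3]+2\Pr[X\ge4])\,m\approx0.466m$. For small $\eta$, the selected pairs thus have expected weight about $0.367k$. To give the factor $f(d)$, Lemma 3 would need about $0.425k$. The output in this example is still very diverse, so it is not a counterexample to the assertion of [3].

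A sharper form of Lemma 3 gives the following bound. Write $y_+=\max(y,0)$.

**Theorem 5.** *Let $d>2$, and let $\delta$ be the probability that some machine is short. Distributed Diameter has approximation factor $g(d)-3/m-\delta/2$, where*
$$g(d)=\frac12-\frac1{4r}\sum_{j=0}^{2r-1}\Big(1-\frac{2r}d\Pr[X>j]\Big)_+^2 .$$
*Moreover, $g(d)\ge f(d)-1/d$ for all $d>2$, and $g(d)\ge f(d)$ for $d\ge120$.*

*Proof.* Fix a layout with no short machine. Let $w_1\ge\dots\ge w_{mr}$ be the returned weights, and let $S$ be the output. For the $i$-th selected pair, count its own distance and the distances from its endpoints to the $2q-2i$ endpoints of later selected pairs. The triangle inequality gives
$$Div(S)\ge\Psi(w):=\sum_{i=1}^q(2q-2i+1)\,w_i .$$
As a function of the unsorted list, $\Psi$ is symmetric and is a maximum of linear forms with nonnegative coefficients. It is therefore convex and monotone.

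The $r$ pairs of $F$ on machine $\ell$ have expected total weight at least $D\min(t_\ell,2r)/2$, and so do the pairs that the machine returns. List each machine's returned weights in random order. Each entry of machine $\ell$ then has expectation at least $D\min(t_\ell,2r)/(2r)$.

Let $n_j$ be the number of machines with $t_\ell>j$. Jensen's inequality and the identity $\sum_{i\le\min(s,q)}(2q-2i+1)=q^2-(q-s)_+^2$ give
$$\mathbb E[Div(S)\mid\text{layout}]\ge\frac D{2r}\sum_{j<2r}\big(q^2-(q-rn_j)_+^2\big)\ge q^2D\,Z,$$
where
$$Z=1-\frac1{2r}\sum_{j<2r}(1-Y_j)_+^2\in[0,1],\qquad Y_j=\frac{2r}d\cdot\frac{n_j}m .$$
Define $Z$ by the same formula for all layouts. Then $\mathbb E[Div(S)]\ge q^2D\,(\mathbb EZ-\delta)$.

The events $\{t_\ell>j\}$ for different machines are negatively correlated, because conditioning on a larger $t_\ell$ leaves fewer optimal points for the others. Since $2r/d<2$, we get $\mathrm{Var}\,Y_j\le1/m$. By (1), $\mathbb EY_j$ is within $2/m$ of $\frac{2r}d\Pr[X>j]$. On $y\ge0$, both $(1-y)_+^2$ and its derivative are $2$-Lipschitz, so
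$$\mathbb E(1-Y_j)_+^2\le(1-\mathbb EY_j)_+^2+\mathrm{Var}\,Y_j\le\Big(1-\frac{2r}d\Pr[X>j]\Big)_+^2+\frac5m .$$
Thus $\mathbb EZ\ge2g(d)-5/m$. The approximation factor follows from $2q^2D\ge(1-1/k)Div(O)$ and $k>2m$.

To compare $g$ with $f$, put $a_j=\Pr[X\le j]$. Since $2r\ge d$, we have $g(d)\ge\frac12-\frac1{2d}\sum_{j<2r}a_j^2$. Also,
$$f(d)=\mathbb E\,c(X)=\frac{\mathbb E\,h(X)}d\le\frac{\mathbb E\min(X,2r)}{2d}=\frac1{2d}\Big(2r-\sum_{j<2r}a_j\Big).$$
Using $2r-d<2$, we obtain
$$2d\,\big(g(d)-f(d)\big)\ge\sum_{j<2r}a_j(1-a_j)-2. \tag{5}$$
In particular, $g(d)\ge f(d)-1/d$.

Finally, let $d\ge120$. By Stirling's bound, $p:=\max_j\Pr[X=j]\le(2\pi\lfloor d\rfloor)^{-1/2}<1/27$. The median of $X$ is less than $d+\frac13$ [2], so every $j$ with $a_j<\frac12$ satisfies $j<2r$. These $a_j$ rise in steps of at most $p$ to a value of at least $\frac12-p$. Hence
$$p\sum_{j<2r}a_j(1-a_j)\ge\int_0^{1/2-p}y(1-y)\,dy\ge\frac1{12}-\frac p4 .$$
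The sum in (5) is therefore at least $\frac{27}{12}-\frac14=2$. ∎

When $\delta=O(m^{-1/3})$, Theorem 5 gives the second assertion of [3] at every $d$ with $g(d)\ge f(d)$. For a given $d$, this condition is a finite computation. The rounded values below show that it holds at some small ratios and narrowly fails at others.

| $d$ | just above 2 | 3 | just above 4 | 5 |
|---|---|---|---|---|
| $f(d)$ | 0.425 | 0.416 | 0.449 | 0.433 |
| $g(d)$ | 0.421 | 0.458 | 0.443 | 0.466 |

Where the condition fails, we leave open whether the unmodified algorithm attains $f(d)$. By Theorem 2(a), a coordinator that computes a heaviest $q$-matching of $U$ attains $f(d)-1/m-1/k$ for every $d$, with the same communication.
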